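\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\DeclareMathOperator{\DMC}{DMC}
\DeclareMathOperator{\pen}{pen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fb}{\mathrm{fb}}

\begin{document}

\sloppy

\title{On the Optimal Rate of a Decoder Shared by All Large-Alphabet Channels of a Given Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A decoder on an output alphabet of size $k$ is said to serve a memoryless channel if some encoder, which may depend on the channel, makes it reliable. We study the largest rate of a decoder of blocklength $n$ that serves every channel of capacity at least $C$. Fix the error probability and $\delta>0$, and let $k\to\infty$. For $n\geq k^\delta$ and $C\leq(1-\delta)\log k$, we give a formula for this rate that is accurate to $O(\log\log k)$ nats. It is accurate to a factor $1+o(1)$ if also $n\geq k^{1+\delta}$ and $C\geq\delta$. The same formula holds with feedback. In particular, if $C$ is fixed and $n=k^\beta$, the best decoder keeps in the limit an explicit fraction $f(\beta)$ of $C$. This fraction is $0$ for $\beta\leq1$, it is $1/(3-\beta)$ for $3/2\leq\beta\leq2$, and it is $1$ if and only if $\beta\geq2$. Within the same additive error, the formula also gives the optimal rate of universal codes for $k\times k$ channels of symmetric capacity at least $C$, when the encoder is randomized and does not know the channel.
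\end{abstract}

\section{Introduction}

Shannon \cite{Shannon} compared channels by asking when one of them can simulate another. Nasser \cite{Nasser} studied the case where the simulation acts only on the input, and called the resulting ordering \emph{input-degradedness}. His motivation was the reuse of decoders: if a decoder is fixed and the encoder can be redesigned, on which channels does the decoder work? He proved that a decoder that works on $W$ also works on every channel from which $W$ is input-degraded.

In this paper, we look at the same question from the side of the designer, who wants one decoder to work on as many channels as possible. Let the output alphabet have $k$ symbols. What is the largest rate of a decoder of blocklength $n$ that works on \emph{every} channel of capacity at least $C$? Input-degradedness does not answer this. If $C\leq\log(k-1)$, every output symbol is avoided by one of these channels, so no channel is input-degraded from all of them.

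If $k$ is fixed and $n\to\infty$, the answer tends to $C$ by the theory of compound channels \cite{BBT,Wolfowitz}. The maximum mutual information decoder \cite{Goppa,CK} and its descendants \cite{FederLapidoth,Hayashi,ElkayamFeder} give finer results in this regime, and Alsan \cite{Alsan} studied universal polar decoders with an informed encoder. For the family of all channels, the method of types charges a rate penalty of order $k^2(\log n)/n$ for the ignorance of the decoder. The resulting bound is empty when $n\leq k^2$. This is a common situation, since $k$ is exponentially large when an output symbol is a vector of samples or a block of a channel with memory.

We determine the answer for large $k$, on both sides of $n=k^2$. It is
\begin{equation}
\label{eqIntro}
\Phi=\inf_{\substack{0\leq S\leq\log k\\ \E S\geq C}}\;\sup_{a\geq0}\;\E\Big[\min\{S,a\}\cdot\mathbf{1}\big\{S\geq a-\log(n/k)\big\}\Big],
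\end{equation}
where the infimum is over random variables $S$. More precisely, fix the error probability and $\delta>0$. For $n\geq k^\delta$ and $C\leq(1-\delta)\log k$, the optimal rate is $\Phi+O(\log\log k)$. If also $n\geq k^{1+\delta}$ and $C\geq\delta$, it is $(1+o(1))\Phi$. The converse is strong, and it holds for encoders that know the channel and have noiseless feedback.

The formula can be evaluated. If $n\leq k$, then $\Phi=0$ for $C\leq\log(k/n)$, and otherwise
$$C=\log\frac kn+\Phi+\Phi\log\frac{\log n}{\Phi}.$$
If $C$ is fixed, $n=k^\beta$ and $k\to\infty$, then the optimal rate tends to $f(\beta)C$, where $f$ is given by a delay equation. The function $f$ vanishes up to $\beta=1$, equals $2/3$ at $\beta=3/2$, and reaches $1$ exactly at $\beta=2$. Thus the exponent $2$ in the classical bound cannot be lowered, even for channels that are only required to carry one bit per use, although a definite fraction of the capacity survives at much shorter blocklengths.

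In \eqref{eqIntro}, $S$ stands for the information density of the channel and $e^a$ for the number of inputs that the encoder decides to use. With $e^a$ inputs, one channel use carries at most $a$ nats. On the other hand, there are up to $ke^{a-s}$ transitions of information density $s$, and the decoder can exploit them only if there are fewer than about $n$ of them. More inputs therefore increase the value of the strong transitions and hide the weak ones. The converse says that, on a randomly wired channel, no coding scheme escapes this tradeoff.

The closest earlier converse that we know is that of Lomnitz and Feder \cite{LomnitzFeder}. For modulo-additive channels with feedback, they showed that a universal system needs a blocklength of roughly the size of the super-alphabet of the block codes with which it competes. Merhav \cite{Merhav} studied how many bits of side information about the channel a decoder needs for random codes, and Liu, Zhang and Poor \cite{LZP} gave sufficient training sizes for learning a decoding metric. We are not aware of an earlier characterization of the rate for general channels with $n<k^2$. The benefit of leaving inputs unused is familiar from noncoherent multiple-antenna channels \cite{ZhengTse,HassibiHochwald}. For $n\leq k$, \eqref{eqIntro} is the problem of a seller who knows only the mean and the range of a buyer's valuation, and its solution is known in economics \cite{Carrasco}. Other borrowed tools are credited where they are used.

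Section II contains the preliminaries. In Section III, we study the function $\Phi$. In Section IV, we construct a decoder and describe a large set of channels that it serves. The converse is proved in Section V. The optimal rate and its consequences are derived in Section VI. In Section VII, we treat encoders that do not know the channel.

\section{Preliminaries}

\subsection{Notations}

Logarithms are natural, $[m]=\{1,\ldots,m\}$, $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. We write $\E[Z;A]$ for $\E[Z\mathbf{1}_A]$. The output alphabet $\mathcal{Y}$ has $k$ elements, the blocklength is $n$, and throughout the paper
$$\ell=\log k,\qquad\lambda=\log\log k,\qquad\gamma=\log(n/k).$$
The set of channels from $\mathcal{X}$ to $\mathcal{Y}$ is $\DMC_{\mathcal{X},\mathcal{Y}}$, and $\DMC_{\ast,\mathcal{Y}}$ is the set of channels with output alphabet $\mathcal{Y}$ and any finite input alphabet. The phrase ``$k$ is large'' and the symbols $O(\cdot)$ and $o(\cdot)$ refer to thresholds and bounds that depend only on the parameters that are declared to be fixed.

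\subsection{Decoders with an optimized encoder}

An $(n,M)$-decoder is a mapping $\mathcal{D}:\mathcal{Y}^n\to[M]$, and its rate is $\frac1n\log M$. Following \cite{Nasser}, we evaluate it on $W\in\DMC_{\mathcal{X},\mathcal{Y}}$ together with the best encoder:
$$P_{e,\mathcal{D}}(W)=1-\frac1M\sum_{m=1}^M\max_{x\in\mathcal{X}^n}W^n\big(\mathcal{D}^{-1}(m)\,\big|\,x\big).$$
We define $P^{\fb}_{e,\mathcal{D}}(W)$ in the same way, except that the maximum is over strategies in which each input may depend on the previous outputs.

\begin{mydef}
Let $0<C\leq\ell$ and $0<\epsilon<1$. The \emph{shared-decoder rate} $R(k,n,C,\epsilon)$ is the largest rate of a decoder $\mathcal{D}$ of blocklength $n$ such that $P_{e,\mathcal{D}}(W)\leq\epsilon$ for every $W\in\DMC_{\ast,\mathcal{Y}}$ of capacity at least $C$. With $P^{\fb}_{e,\mathcal{D}}$ in place of $P_{e,\mathcal{D}}$, we obtain $R^{\fb}(k,n,C,\epsilon)$.
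\end{mydef}

Clearly, $0\leq R(k,n,C,\epsilon)\leq R^{\fb}(k,n,C,\epsilon)$.

\subsection{The information density}

Let $P$ be an input distribution for $W$ and let $Q$ be the output distribution. Define $\imath(x,y)=\log\frac{W(y|x)}{Q(y)}$, with the value $-\infty$ if $W(y|x)Q(y)=0$. Let $(X,Y)$ have the distribution $P(x)W(y|x)$, and let $X'\sim P$ be independent of $(X,Y)$. The \emph{information density} of $(P,W)$ is the random variable $S=\imath(X,Y)$. Its mean is the mutual information $I(P,W)$. We write $\bar S=\min\{S^+,\ell\}$.

\begin{mylem}
\label{lemDensity}
The information density satisfies the following for every real $t$:
\begin{itemize}
\item[(a)] $\E e^{\imath(X',Y)}=1$, $\E e^{-S}\leq1$ and $\E S^-\leq1$.
\item[(b)] $\Prob[S>\ell+t]\leq e^{-t}$. In particular, $\E\bar S\geq I(P,W)-1$.
\item[(c)] $\E\,|\{y:\imath(X,y)\geq t\}|\leq ke^{-t}$.
\end{itemize}
\end{mylem}
\begin{proof}
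Part (a) follows from the definition and from $S^-\leq e^{-S}$. If $S>\ell+t$ then $Q(Y)<e^{-t}/k$, which has probability at most $e^{-t}$. Integration gives $\E(S-\ell)^+\leq1$, and (b) follows. For (c), apply Markov's inequality to $W(y|X)$ for each $y$.
\end{proof}

\section{The function $\Phi$}

In this section, $\ell>0$ and $\gamma$ are arbitrary real parameters.

\begin{mydef}
For a random variable $S\geq0$ and $a\geq0$, let
$$p_\gamma(S,a)=\E\big[\min\{S,a\};\,S\geq a-\gamma\big],\qquad\psi_\gamma(S)=\sup_{a\geq0}p_\gamma(S,a).$$
For $C\leq\ell$, let
$$\Phi(\ell,\gamma,C)=\inf\{\psi_\gamma(S):\;0\leq S\leq\ell,\;\E S\geq C\}.$$
We write $\Phi(C)$ when $\ell$ and $\gamma$ are understood.
\end{mydef}

If $S\leq\ell$, the supremum can be restricted to $a\leq\ell$. Note also that $\Phi(t\ell,t\gamma,tC)=t\Phi(\ell,\gamma,C)$ for $t>0$.

\begin{mylem}
\label{lemPhi}
We have:
\begin{itemize}
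\item[(a)] $\psi_\gamma(S)$ is nondecreasing in $\gamma$, and in $S$ for the stochastic order.
\item[(b)] If $d\geq0$, then $\psi_{\gamma+d}\leq\psi_\gamma+d$. If also $\gamma>0$, then $\psi_{\gamma+d}\leq(1+d/\gamma)\psi_\gamma$.
\item[(c)] $\Phi(C)$ is convex and nondecreasing in $C$, and $0\leq\Phi(C)\leq C^+$. For $0<\delta<1$, it is $\frac1\delta$-Lipschitz on $(-\infty,(1-\delta)\ell]$.
\item[(d)] If $\gamma\geq\delta\ell$ with $0<\delta\leq1$, then $\Phi(C)\geq\delta C$.
\end{itemize}
\end{mylem}
\begin{proof}
Part (a) is immediate. For (b), we have $p_{\gamma+d}(S,a)\leq d$ if $a\leq d$, and $p_{\gamma+d}(S,a)\leq p_\gamma(S,a-d)+d$ otherwise. If $\gamma>0$, it is enough to consider $a\geq\gamma+d$. Then $a\leq(1+d/\gamma)(a-d)$, so $p_{\gamma+d}(S,a)\leq(1+d/\gamma)p_\gamma(S,a-d)$.

The function $\psi_\gamma$ is a supremum of linear functions of the distribution of $S$, so $\Phi$ is convex. We have $\psi_\gamma(S)\leq\E S$. By convexity, the slope of $\Phi$ below $(1-\delta)\ell$ is at most $\Phi(\ell)/(\delta\ell)\leq1/\delta$. This proves (c). Finally, (d) follows from $p_\gamma(S,\delta\ell)=\E\min\{S,\delta\ell\}\geq\delta\E S$.
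\end{proof}

\vspace*{3mm}

Define $F:[0,\infty)\to\mathbb{R}$ recursively by
\begin{equation}
\label{eqF}
F(\tau)=1\;\;\text{for}\;\tau\leq1,\qquad F(\tau)=1+\frac1\tau\int_0^{\tau-1}F(s)\,ds\;\;\text{for}\;\tau>1,
\end{equation}
and let
$$f(\beta)=\begin{cases}0&\text{if}\;\beta\leq1,\\ 1\big/F\big(\tfrac1{\beta-1}\big)&\text{if}\;\beta>1.\end{cases}$$
Thus $f(\beta)=1$ if and only if $\beta\geq2$. Since $F(\tau)=2-1/\tau$ on $[1,2]$, we have $f(\beta)=1/(3-\beta)$ on $[3/2,2]$.

\begin{myprop}
\label{propExplicit}
Let $0<C<\ell$ and $\gamma>-\ell$. We have:
\begin{itemize}
\item[(a)] $\Phi(\ell,\gamma,C)=C$ if and only if $\gamma\geq\ell$.
\item[(b)] Let $\gamma\leq0$. If $C\leq-\gamma$, then $\Phi(\ell,\gamma,C)=0$. Otherwise, it is the unique $R\in(0,\ell+\gamma)$ that satisfies
$$C=-\gamma+R+R\log\frac{\ell+\gamma}{R}.$$
\item[(c)] For $\beta>1$, we have $\lim_{c\downarrow0}\Phi(1,\beta-1,c)/c=f(\beta)$. Moreover, $1/f(\beta)=\log\frac1{\beta-1}+O(1)$ as $\beta\downarrow1$.
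\end{itemize}
\end{myprop}
\begin{proof}
See Appendix \ref{appExplicit}.
\end{proof}

\section{Construction of a shared decoder}

\subsection{Decoders from permutations}

Our codewords will be the permutations of a single input word. The decoder needs to know the permutations, but not the word. Permutation codes were used for universal coding by Ahlswede and Dueck \cite{AhlswedeDueck}, and the sequential concentration argument below is in the style of \cite{CsiszarNarayan}. For a permutation $\pi$ of the coordinates, $\pi y$ denotes the permuted word.

\begin{mylem}
\label{lemPerm}
Let $B\subset\mathcal{Y}^n$ satisfy $\Prob[\pi y\in B]\leq e^{-\theta}$ for every $y\in\mathcal{Y}^n$, where $\pi$ is uniformly random. Let $0<\xi<1$ and let $M$ be an integer with $Me^{-\theta}\leq\xi/2$ and $M\xi>6n\ell$. There exist an $(n,M)$-decoder $\mathcal{D}$ and permutations $\pi_1,\ldots,\pi_M$ such that, for every $W\in\DMC_{\ast,\mathcal{Y}}$ and every input word $x$, the encoder $m\mapsto\pi_mx$ has average error probability at most $W^n(B^c|x)+\xi$ under $\mathcal{D}$.
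\end{mylem}
\begin{proof}
Choose the permutations independently and uniformly. Let $\mathcal{D}(y)$ be the smallest $m$ with $y\in\pi_mB$, or $1$ if there is none. Fix $z\in B$. We can have $\mathcal{D}(\pi_mz)\neq m$ only if $\pi_{m'}^{-1}\pi_mz\in B$ for some $m'<m$. Given $\pi_1,\ldots,\pi_{m-1}$, this has probability at most $\xi/2$. The number of such $m$ is therefore stochastically dominated by a binomial variable with parameters $M$ and $\xi/2$, and it exceeds $M\xi$ with probability at most $e^{-M\xi/6}<k^{-n}$.

Hence there is a choice of permutations such that, for every $z\in B$, we have $\mathcal{D}(\pi_mz)=m$ for all but $M\xi$ messages. The output for the input $\pi_mx$ is distributed as $\pi_mZ$ with $Z\sim W^n(\cdot|x)$, and the lemma follows.
\end{proof}

\subsection{Sparse metrics}

The set $B$ will consist of the words whose arrangement is well explained by a metric with a short description, as in the minimum description length principle \cite{Rissanen}.

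Let $\mathcal{V}$ be the set of integer multiples of $1/\ell$ in $[-\ell,\ell]$. A \emph{metric} for words of length $N$ is a mapping $g:[L]\times\mathcal{Y}\to\mathcal{V}$, where $1\leq L\leq\min\{N,k^2\}$. Let $\|g\|_0$ be the number of its nonzero entries, and let $e_g(y)=\frac1L\sum_{u=1}^Le^{g(u,y)}$. Put $t=\lfloor N/L\rfloor$ and give the label $u_i=\lceil i/t\rceil$ to each position $i\leq Lt$. For $z\in\mathcal{Y}^N$, define
\begin{align*}
s_g(z)&=\sum_{i=1}^{Lt}\big(g(u_i,z_i)-\log e_g(z_i)\big),\\
\pen(g)&=4\ell\|g\|_0+(L+1)\log(N+1)+1,\\
\Lambda(z)&=\max_{L,g}\big(s_g(z)-\pen(g)\big).
\end{align*}

\begin{mylem}
\label{lemKraft}
If $k$ is large, then $\E e^{\Lambda(\pi y)}\leq1$ for every $y\in\mathcal{Y}^N$, where $\pi$ is uniformly random.
\end{mylem}
\begin{proof}
Fix $g$, and condition on the set of $Lt$ coordinates of $y$ that receive a label. Their labels are distributed as independent uniform labels conditioned on each label being used $t$ times. For independent labels, the mean of $e^{s_g}$ is $1$. The conditioning event is the most likely type, so it has probability at least $(N+1)^{-L}$. Therefore, $\E e^{s_g(\pi y)}\leq(N+1)^L$. Since $|\mathcal{V}|\leq k$ and $Lk\leq k^3$,
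$$\E e^{\Lambda(\pi y)}\leq\sum_L\frac1{e(N+1)}\sum_gk^{-4\|g\|_0}\leq\sum_L\frac{(1+k^{-3})^{Lk}}{e(N+1)}\leq1.$$
\end{proof}

\subsection{The channels that are served}

\begin{mythe}
\label{theDirect}
Let $k$ be large, $n\geq\ell^5$, $R\geq1/\ell$ and $\gamma'=\gamma-4\lambda$. There is an $(n,\lceil e^{nR}\rceil)$-decoder $\mathcal{D}$ such that
$$P_{e,\mathcal{D}}(W)\leq2e^{-n/(8\ell^4)}$$
for every $W\in\DMC_{\ast,\mathcal{Y}}$ that has an input distribution whose information density $S$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $\E[\min\{S,a\}-1;\,S\geq a-\gamma']\geq R+5/\ell$ for some $a\in[0,\ell]$ with $0<a-\gamma'\leq\ell$.
\item[(b)] $\E\min\{S,a\}\geq R+5/\ell$ for some $a\in[0,\ell]$ with $a\leq\gamma'$.
\item[(c)] $\psi_\gamma(\bar S)\geq R+5\lambda$.
\end{itemize}
\end{mythe}
\begin{proof}
Let $M=\lceil e^{nR}\rceil$, $\xi=e^{-n/(8\ell^4)}$ and $\theta=\log(2M/\xi)=nR+O(n/\ell^2)$. We have $M\xi\geq e^{n/(2\ell)}>6n\ell$. By Lemma \ref{lemKraft} and Markov's inequality, Lemma \ref{lemPerm} applies to $B=\{z\in\mathcal{Y}^n:\Lambda(z)\geq\theta\}$. Let $\mathcal{D}$ be the resulting decoder. For each channel in the statement, we must find an input word $x$ with $W^n(B^c|x)\leq\xi$.

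We first show that (c) implies (a) or (b). Choose $a_0\leq\ell$ with $p_\gamma(\bar S,a_0)\geq R+4\lambda+2$. Then $a_0>4\lambda$ and $a_0-\gamma\leq\ell$. Let $a=a_0-4\lambda$, so that $a-\gamma'=a_0-\gamma$. If this number is positive, the left side of (a) is at least $p_\gamma(\bar S,a_0)-4\lambda-1$. Otherwise, the left side of (b) has the same lower bound, because $\E S^-\leq1$.

Assume now that (a) or (b) holds, and let $V\leq\ell$ be its left side. Define
$$G_0(x,y)=\begin{cases}\min\{\imath(x,y),a\}\,\mathbf{1}\{\imath(x,y)\geq a-\gamma'\}&\text{in case (a)},\\ \max\{-\lambda,\min\{\imath(x,y),a\}\}&\text{in case (b)},\end{cases}$$
where $G_0=0$ when the indicator vanishes. Let $G$ be $G_0$ rounded down to a multiple of $1/\ell$. Let $L=\lceil\ell e^a\rceil$. In both cases $a\leq\min\{\ell,\ell+\gamma'\}$, so $L\leq\min\{k^2,2n/\ell^3\}$. Draw inputs $x_1,\ldots,x_L$ independently from $P$ and let $g(u,y)=G(x_u,y)$. Send $x_{u_i}$ at each labeled position $i$ and any input elsewhere. Let $Z$ be the output word.

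We bound the mean of one term of $s_g(Z)$ as in the multi-sample bounds on mutual information \cite{Poole}. By Jensen's inequality and $e^G\leq L/\ell$,
$$\E\log e_g(Z_i)\leq\log\Big(\E e^{G(X',Y)}+\frac1L\E e^{G(X,Y)}\Big)\leq\E e^{G(X',Y)}-1+\frac1\ell.$$
The quantity $\E e^{G(X',Y)}-1$ is at most $\Prob[S\geq a-\gamma']$ in case (a), and at most $1/\ell$ in case (b). In both cases, each term of $s_g(Z)$ has mean at least $V-3/\ell$.

Next, $\E\|g\|_0\leq Lke^{\gamma'-a}\leq2n/\ell^3$. This follows from Lemma \ref{lemDensity}(c) in case (a), and from $a\leq\gamma'$ in case (b). We also have $(L+1)\log(n+1)=O(n/\ell^2)$: use $L\leq2n/\ell^3$ if $n\leq k^3$, and $L\leq n^{2/3}$ otherwise. Hence $\E\pen(g)=O(n/\ell^2)$. At least $n-L$ positions are labeled, so we can fix $x_1,\ldots,x_L$ in such a way that
$$\E[s_g(Z)\,|\,x_1,\ldots,x_L]-\pen(g)\geq n(V-3/\ell)-O(n/\ell^2)\geq\theta+n/\ell.$$
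For these inputs, $s_g(Z)$ is a sum of at most $n$ independent terms in $[-2\ell,2\ell]$. Hoeffding's inequality gives $\Prob[\Lambda(Z)<\theta]\leq e^{-n/(8\ell^4)}=\xi$.
\end{proof}

\section{Channels on which a given decoder fails}

The next theorem shows that $\psi_\gamma$ is the right quantity in Theorem \ref{theDirect}.

\begin{mythe}
\label{theConverse}
Let $k$ be large, let $n\geq1$, and let $S$ be a random variable with values in $\{0,1,\ldots,J\}$, where $1\leq J\leq\ell-12\lambda$. Let $\mathcal{D}$ be an $(n,M)$-decoder with
\begin{equation}
\label{eqTooFast}
\frac1n\log M>\psi_\gamma(S)+9\lambda\,\Prob[S>0]+\frac2\ell.
\end{equation}
There exists $W\in\DMC_{[k],\mathcal{Y}}$ such that:
\begin{itemize}
\item The information density of $W$ for the uniform input distribution stochastically dominates $S$. In particular, the corresponding mutual information is at least $\E S$.
\item $P^{\fb}_{e,\mathcal{D}}(W)\geq1-2e^{-n/\ell^4}$.
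\end{itemize}
\end{mythe}

The channel will read its output from a random table. The difficulty is that the encoder knows the table, so it can try to select inputs whose outputs are convenient for the decoder. Its choices can reveal about $n\ell$ nats on the table, which is as large as the whole message. We show that this knowledge is diluted on the rarely used rows, because the channel reads only a small random part of each of them.

\begin{proof}
\emph{The random channel.} Let $w_j=\Prob[S=j]$, $q=\lfloor k/\ell\rfloor$, $r=\ell^5$, and $b_j=\lfloor qe^{-j-1}\rfloor$ for $j\in[J]$. For large $k$,
\begin{equation}
\label{eqSizes}
\log q\geq\ell-\lambda-1,\qquad b_j\geq qe^{-j-2}\geq r^2.
\end{equation}
Since $1+Jq\leq k$, we can identify $\{0\}\cup([J]\times[q])$ with a subset of $\mathcal{Y}$. Let $T$ be a table of independent uniform entries $T(x,j,u)\in[q]$, indexed by $x\in[k]$, $j\in[J]$ and $u\in[b_j]$. On the input $x$, the channel $W_T$ draws $j$ with probability $w_j$. If $j=0$, the output is $0$. Otherwise, it draws $u$ uniformly from $[b_j]$ and outputs $(j,T(x,j,u))$.

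Call $T$ \emph{regular} if, for all $x$, $j$ and $v\in[q]$, the value $v$ occurs at most $\ell$ times in the row $T(x,j,\cdot)$ and at most $ekb_j/q$ times in the layer $T(\cdot,j,\cdot)$. By the binomial tail bounds, one row condition fails with probability at most $\ell^{-\ell}=k^{-\lambda}$, and one layer condition fails with probability at most $e^{-kb_j/q}\leq k^{-b_j}$. There are at most $k^2$ conditions of each kind, so $T$ is regular with probability at least $1/2$. For a regular table and a uniform input, the information density is $0$ at the output $0$, and it is at least $\log\frac{q}{eb_j}\geq j$ at an output of layer $j$. Thus every regular table gives the first property.

Assume that no regular table gives the second property. For each table, fix an optimal deterministic feedback encoder for $\mathcal{D}$. Let the message $\mathsf{m}$ be uniform and independent of $T$, and let $X^n$ and $Y^n$ be the inputs and outputs. Each $X_i$ is a function of $(\mathsf{m},T,Y^{i-1})$. With probability at least $e^{-n/\ell^4}$, the table is regular and $\mathcal{D}(Y^n)=\mathsf{m}$.

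\emph{Fixing the levels of the inputs.} Let $N(x)$ be the number of times that $x$ is sent. The \emph{level} of $x$ is the smallest $j\in[J]$ with $N(x)>b_j/r$, or $J+1$ if there is no such $j$. By \eqref{eqSizes}, at most $n/r$ inputs have a level in $[J]$. So there are at most $(kJ+1)^{n/r}\leq e^{2n/\ell^4}$ possible assignments of levels. Hence there is a fixed mapping $h:[k]\to[J+1]$ for which the event
$$A=\{T\;\text{is regular},\;\mathcal{D}(Y^n)=\mathsf{m},\;\text{every}\;x\;\text{has level}\;h(x)\}$$
has probability at least $e^{-\eta}$, where $\eta=3n/\ell^4$. For $j\in[J]$, at most $nr/b_j$ inputs satisfy $h(x)=j$.

As in the change of measure method \cite{TyagiWatanabe}, we now condition on $A$. \emph{In the rest of the proof, all expectations and information quantities that involve $(\mathsf{m},T,X^n,Y^n)$ refer to the conditioned distribution.} Its divergence from the original distribution is at most $\eta$.

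Call a cell $(x,j,u)$ \emph{public} if $j\geq h(x)$, and \emph{hidden} otherwise. Let $T_p$ and $T_h$ be the corresponding parts of the table, and let $\mathcal{H}$ be the set of hidden cells. Before the conditioning, $\mathsf{m}$, $T_p$ and $T_h$ were independent and uniform. The chain rule for divergence therefore gives
\begin{equation}
\label{eqEntropies}
H(\mathsf{m}|T_p)\geq\log M-\eta,\qquad H(T_h|\mathsf{m},T_p)\geq|\mathcal{H}|\log q-\eta.
\end{equation}

\emph{An auxiliary output distribution.} For $1\leq j'\leq j\leq J$, let
$$A_{j',j}=\{T(x,j,u):\;h(x)=j',\;u\in[b_j]\}.$$
This set depends only on $T_p$, and $|A_{j',j}|\leq\min\{q,\,b_jnr/b_{j'}\}$. Let $Q_j$ be the equal-weight mixture of the uniform distributions on $[q]$ and on the nonempty sets $A_{j',j}$ with $j'\leq j$. Each weight is at least $1/\ell$. Define $Q^*(0)=w_0$ and $Q^*(j,v)=w_jQ_j(v)$.

Let $\mathcal{F}_i$ be the $\sigma$-algebra generated by $(\mathsf{m},T_p,X^i,Y^{i-1})$, and let $\rho_i$ be the conditional distribution of $Y_i$ given $\mathcal{F}_i$. On $A$, the message is a function of $Y^n$. Since $Q^*$ depends only on $T_p$,
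\begin{equation}
\label{eqChain}
\log M-\eta\leq\sum_{i=1}^nI(\mathsf{m};Y_i|T_p,Y^{i-1})\leq\sum_{i=1}^n\E D(\rho_i\|Q^*).
\end{equation}

Let $\mu_i=\E[W_T(\cdot|X_i)\,|\,\mathcal{F}_i]$. By the chain rule, the expected divergences between the distribution of $Y_i$ given $(\mathsf{m},T,Y^{i-1})$ and $W_T(\cdot|X_i)$ add up to at most $\eta$. The joint convexity of divergence then gives $\sum_i\E D(\rho_i\|\mu_i)\leq\eta$. We have $\mu_i(0)=w_0$ and $\mu_i(j,v)=w_j\mu_{i,j}(v)$, where
$$\mu_{i,j}(v)=\frac1{b_j}\sum_{u=1}^{b_j}\Prob[T(X_i,j,u)=v\,|\,\mathcal{F}_i].$$
In particular $\mu_i\leq\ell qQ^*\leq kQ^*$, so the positive part $\log^+(\mu_i/Q^*)$ takes values in $[0,\ell]$. It follows that
$$D(\rho_i\|Q^*)\leq D(\rho_i\|\mu_i)+\ell\,\|\rho_i-\mu_i\|_{TV}+\sum_{j=1}^Jw_j\Delta_{i,j},$$
where
$$\Delta_{i,j}=\sum_{v}\mu_{i,j}(v)\log^+\frac{\mu_{i,j}(v)}{Q_j(v)}.$$
By \eqref{eqChain} and the inequalities of Pinsker and Cauchy--Schwarz,
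\begin{equation}
\label{eqMain}
\log M\leq2\eta+\ell\sqrt{n\eta/2}+\sum_{i=1}^n\sum_{j=1}^Jw_j\E\Delta_{i,j}.
\end{equation}

\emph{Public rows.} Let $j\geq j'=h(X_i)$. Then $\mu_{i,j}$ is the empirical distribution of the row $T(X_i,j,\cdot)$. It is supported on $A_{j',j}$, and it is bounded by $\ell/b_j$ because $T$ is regular. Using \eqref{eqSizes}, we get
$$\Delta_{i,j}\leq2\lambda+\log\min\Big\{\frac q{b_j},\frac{nr}{b_{j'}}\Big\}\leq\min\{j,j'+\gamma\}+9\lambda.$$
Moreover,
\begin{equation}
\label{eqPublic}
\sum_{j\geq j'}w_j\min\{j,j'+\gamma\}\leq\psi_\gamma(S).
\end{equation}
Indeed, the left side is $p_\gamma(S,j'+\gamma)$ if $j'+\gamma\geq0$, and it is nonpositive otherwise.

\emph{Hidden rows.} For $c\in\mathcal{H}$, let $d_i(c)\geq0$ be the divergence of the distribution of $T(c)$ given $\mathcal{F}_i$ from the uniform distribution. Let $j<h(X_i)$. We have $\Delta_{i,j}\leq D(\mu_{i,j}\|Q_j)+1$, as in Lemma \ref{lemDensity}(a), and $Q_j\geq1/(\ell q)$. Convexity gives
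$$\Delta_{i,j}\leq\lambda+1+\frac1{b_j}\sum_{u=1}^{b_j}d_i(X_i,j,u).$$
Again by convexity, $(d_i(c))_i$ is a submartingale for $(\mathcal{F}_i)_i$. The event $\{X_i=x\}$ belongs to $\mathcal{F}_i$. If $c=(x,j,u)$ is hidden, then $N(x)\leq b_j/r$ on $A$. Therefore,
$$\sum_{i=1}^n\E[d_i(c);X_i=x]\leq\E[N(x)\,d_n(c)]\leq\frac{b_j}r\,\E d_n(c).$$
By the subadditivity of entropy and \eqref{eqEntropies},
$$\sum_{c\in\mathcal{H}}\E d_n(c)\leq|\mathcal{H}|\log q-H(T_h|\mathsf{m},T_p,X^n,Y^{n-1})\leq\eta+2n\ell.$$
Hence the terms $d_i$ contribute at most $(\eta+2n\ell)/r$ to the double sum in \eqref{eqMain}.

Combining this with \eqref{eqMain} and \eqref{eqPublic}, we obtain
$$\log M\leq n\psi_\gamma(S)+9n\lambda(1-w_0)+2\eta+\ell\sqrt{n\eta/2}+\frac{\eta+2n\ell}r.$$
The last three terms add up to $\sqrt{3/2}\,n/\ell+O(n/\ell^4)\leq2n/\ell$. This contradicts \eqref{eqTooFast}.
\end{proof}

\begin{mycor}
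Fix $\epsilon,\delta\in(0,1)$. Let $k$ be large, $n\geq k^\delta$, and let $S$ be as in Theorem \ref{theConverse}. Consider the channels in $\DMC_{\ast,\mathcal{Y}}$ whose information density stochastically dominates $S$ for some input distribution. The largest rate of a decoder of blocklength $n$ with error probability at most $\epsilon$ on all of them is $\psi_\gamma(S)+O(\lambda)$, with or without feedback.
\end{mycor}
\begin{proof}
Use Theorem \ref{theDirect}(c), Lemma \ref{lemPhi}(a) and Theorem \ref{theConverse}.
\end{proof}

\section{The shared-decoder rate}

\subsection{The general formula}

\begin{mythe}
\label{theMain}
Fix $\epsilon,\delta\in(0,1)$ and let $k\to\infty$. Let $R^*$ denote either $R(k,n,C,\epsilon)$ or $R^{\fb}(k,n,C,\epsilon)$.
\begin{itemize}
\item[(a)] Uniformly for $n\geq k^\delta$ and $0<C\leq(1-\delta)\log k$,
$$R^*=\Phi\big(\log k,\log(n/k),C\big)+O(\log\log k).$$
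\item[(b)] Uniformly for $n\geq k^{1+\delta}$ and $\delta\leq C\leq(1-\delta)\log k$,
$$R^*=(1+o(1))\,\Phi\big(\log k,\log(n/k),C\big).$$
\end{itemize}
\end{mythe}
\begin{proof}
Since $n\geq k^\delta$, the exponential terms in Theorems \ref{theDirect} and \ref{theConverse} tend to zero. Under the assumptions of (b), Lemma \ref{lemPhi}(d) gives $\Phi(C)\geq\delta C\geq\delta^2$, so an error of $o(1+C)$ is also $o(\Phi(C))$.

\emph{Upper bounds.} Take $d=1$ for (a) and $d=\lfloor\sqrt\ell\rfloor$ for (b). Let $J$ be the largest multiple of $d$ that does not exceed $\ell-12\lambda$, and let $C_1=C\ell/J$. For large $k$, we have $C_1\leq(1-\delta/2)\ell$. By Lemma \ref{lemPhi}(a) and (c), there is a random variable $S\in[0,\ell]$ with $\E S=C_1$ and
$$\psi_\gamma(S)\leq\Phi(C_1)+1/\ell\leq\Phi(C)+O\big(C(\lambda+d)/\ell\big)+1/\ell.$$
Round $JS/\ell$ at random to a neighboring multiple of $d$, preserving its conditional mean, and call the result $S'$. Then $0\leq S'\leq J$, $\E S'=C$ and $\Prob[S'>0]\leq C/d$. Since $S'\leq S+d$ and $\E[S'|S]\leq S$, Jensen's inequality gives
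$$p_\gamma(S',a)\leq\E[\min\{S',a\};\,S\geq a-\gamma-d]\leq p_{\gamma+d}(S,a).$$
Theorem \ref{theConverse}, applied to $S'$, shows that
\begin{equation}
\label{eqUpper}
R^{\fb}(k,n,C,\epsilon)\leq\psi_{\gamma+d}(S)+9\lambda\min\{1,C/d\}+2/\ell.
\end{equation}
The two inequalities of Lemma \ref{lemPhi}(b) now give the two upper bounds.

\emph{Lower bound in (a).} Let $W$ have capacity at least $C$, and use an optimal input distribution. By Lemmas \ref{lemDensity}(b) and \ref{lemPhi}(c), $\psi_\gamma(\bar S)\geq\Phi(C-1)\geq\Phi(C)-1/\delta$. Apply Theorem \ref{theDirect}(c) with the rate $\Phi(C)-1/\delta-5\lambda$. If this number is below $1/\ell$, the bound $R^*\geq0$ is enough.

\emph{Lower bound in (b).} Let $W$ have capacity at least $C$. By continuity, we can choose $P$ with $I(P,W)=C$. Let $S$ be the information density, and let $V$ be the supremum of the left sides of conditions (a) and (b) of Theorem \ref{theDirect} over the admissible values of $a$. It is sufficient to show that $V\geq(1-o(1))\Phi(C)$ uniformly in $W$.

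Let $\kappa=\sqrt\ell$, $\zeta=(C+1)/\kappa$ and $A=\{S>\kappa\}$. Since $\E S^+\leq C+1$, we have $\Prob[A]\leq\zeta$. Define $S'=\min\{S,\ell\}$ on $A$, and $S'=(\E[S|A^c])^+\in[0,\kappa]$ on $A^c$. Lemma \ref{lemDensity}(a) gives
$$\E[S;A^c]\geq\E[1-e^{-S};A^c]\geq-\Prob[A]\geq-\zeta,$$
and hence
\begin{equation}
\label{eqLow}
0\leq\E[S'-S;A^c]\leq\zeta.
\end{equation}
By Markov's inequality and Lemma \ref{lemDensity}(b), $\E(S-\ell)^+\leq\lambda(C+1)/\ell+e^{-\lambda}\leq\zeta$. Therefore, $\E S'\geq C-\zeta$. Lemma \ref{lemPhi} then gives
\begin{equation}
\label{eqPsiLow}
\psi_{\gamma'}(S')\geq\frac{\gamma'}{\gamma}\,\Phi(C-\zeta)\geq(1-o(1))\Phi(C).
\end{equation}
Let $a_0=\min\{\gamma',\ell\}\geq\delta\ell/2\geq\kappa$, and let $a\in[0,\ell]$. If $a>\gamma'+\kappa$, then condition (a) applies and
$$p_{\gamma'}(S',a)=\E[\min\{S,a\};\,S\geq a-\gamma']\leq V+\zeta.$$
Otherwise $a\leq a_0+\kappa$, and \eqref{eqLow} together with condition (b) at $a_0$ gives
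$$p_{\gamma'}(S',a)\leq(1+\kappa/a_0)\,\E\min\{S',a_0\}\leq(1+\kappa/a_0)(V+\zeta).$$
Thus $\psi_{\gamma'}(S')\leq(1+o(1))(V+\zeta)$, and \eqref{eqPsiLow} completes the proof.
\end{proof}

\vspace*{3mm}

Some restriction on $C$ is necessary. Every channel of capacity $\log k$ is input-equivalent to the noiseless channel, so the identity decoder serves all of them at rate $\log k$ for every $n$, whereas $\Phi\leq\log n$.

\subsection{Polynomial blocklengths}

\begin{mycor}
\label{corFixed}
Fix $C>0$, $\beta>0$ and $\epsilon\in(0,1)$. If $k\to\infty$ and $n=k^{\beta+o(1)}$, then
$$\lim R(k,n,C,\epsilon)=\lim R^{\fb}(k,n,C,\epsilon)=f(\beta)\,C.$$
\end{mycor}
\begin{proof}
We have $\Phi(\ell,\gamma,C)=\ell\,\Phi(1,\gamma/\ell,C/\ell)$ and $\gamma/\ell\to\beta-1$. For $\beta>1$, the claim follows from Theorem \ref{theMain}(b), Lemma \ref{lemPhi}(b) and Proposition \ref{propExplicit}(c).

For $\beta\leq1$, fix $\beta_0>1$ and let $\gamma_0=(\beta_0-1)\ell$. In \eqref{eqUpper}, take $d=\lfloor\sqrt\ell\rfloor$ and choose $S$ nearly optimal for $\gamma_0$ instead of $\gamma$. Since $\psi_{\gamma+d}\leq\psi_{\gamma_0+d}$ for large $k$, we get $\limsup R^{\fb}\leq f(\beta_0)C$. This tends to zero as $\beta_0\downarrow1$.
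\end{proof}

\begin{mycor}
\label{corLinear}
Fix $c\in(0,1)$, $\beta>0$ and $\epsilon\in(0,1)$. If $k\to\infty$, $n=k^{\beta+o(1)}$ and $C=c\log k$, then $R/\log k$ and $R^{\fb}/\log k$ both tend to $\Phi(1,\beta-1,c)$. The limit is zero if and only if $\beta\leq1-c$, and it is $c$ if and only if $\beta\geq2$.
\end{mycor}
\begin{proof}
Use Theorem \ref{theMain}(a), Lemma \ref{lemPhi} and Proposition \ref{propExplicit}(a),(b).
\end{proof}

\vspace*{3mm}

Corollary \ref{corLinear} tells us how much unknown block memory a decoder can tolerate. Consider the binary channels that act independently on consecutive blocks of $b$ bits, through one arbitrary transition matrix, and that have capacity at least $c$ bits per binary symbol. Here $k=2^b$, and the channels of Theorem \ref{theConverse} are of this form. Let the total length $N$ tend to infinity with $b\sim\alpha\log_2N$ for a fixed $\alpha>0$. The optimal rate of a shared decoder tends to $\Phi(1,1/\alpha-1,c)$ bits per binary symbol. Nothing is lost exactly when $\alpha\leq1/2$, and everything is lost exactly when $\alpha\geq1/(1-c)$.

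\section{Encoders that do not know the channel}

In the usual formulation of universal coding \cite{CK}, neither terminal knows the channel, and an input distribution is fixed in advance. The same formula applies if the encoder may use private randomness.

\begin{mythe}
\label{theUninformed}
Fix $\epsilon,\delta\in(0,1)$. Let $k$ be large, $n\geq k^\delta$ and $0<C\leq(1-\delta)\log k$. There is a decoder of blocklength $n$ and rate at least $\Phi(\ell,\gamma,C)-O(\log\log k)$ with the following property. For every finite $\mathcal{X}$ and every distribution $P$ on $\mathcal{X}$, a single randomized encoder achieves average error probability at most $\epsilon$ on every $W\in\DMC_{\mathcal{X},\mathcal{Y}}$ with $I(P,W)\geq C$.

If $P$ is uniform on $k$ inputs, then every code with this guarantee has rate at most $\Phi(\ell,\gamma,C)+O(\log\log k)$.
\end{mythe}
\begin{proof}
See Appendix \ref{appUninformed}.
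\end{proof}

\section{Conclusion}

For a known channel, the achievable rate is governed by the mean of the information density. For a decoder that must be shared by all channels on a large alphabet, we have shown that the mean is replaced by the functional $\psi_\gamma$. In the range and to the accuracy of Theorem \ref{theMain}, feedback does not compensate for the ignorance of the decoder.

Several questions are left open. Our decoder searches over all messages and all metrics, and we make no claim about its complexity. Can the same rates be reached by a decoder that runs in polynomial time? We have not treated $C=(1-o(1))\log k$, where an informed encoder begins to control the output. Finally, for fixed $C$, our results locate the two thresholds at $n=k^{1+o(1)}$ and $n=k^{2+o(1)}$, but they do not describe the finer behavior near either of them.

\appendices

\section{Proof of Proposition \ref{propExplicit}}
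\label{appExplicit}

(a) If $\gamma\geq\ell$, then $\Phi(C)=C$ by Lemma \ref{lemPhi}(c),(d). Let $\gamma<\ell$ and choose $0<s<\min\{C,\ell-\gamma\}$. Let $S$ have mean $C$ and take the two values $s$ and $\ell$. If $a>s+\gamma$, then $p_\gamma(S,a)\leq C-s\,\Prob[S=s]$. If $a\leq s+\gamma$, then $p_\gamma(S,a)\leq C-(\ell-s-\gamma)\Prob[S=\ell]$. Hence $\Phi(C)<C$.

(b) For $\gamma\leq0$, we have $p_\gamma(S,a)=a\,\Prob[S+\gamma\geq a]$. The constant $S=-\gamma$ settles the case $C\leq-\gamma$. If $\psi_\gamma(S)\leq R$ with $0<R\leq\ell+\gamma$, then
$$\E S\leq-\gamma+\int_0^{\ell+\gamma}\min\{1,R/a\}\,da=-\gamma+R+R\log\frac{\ell+\gamma}R.$$
Equality holds for the equal-revenue distribution, which is defined by $\Prob[S+\gamma\geq a]=\min\{1,R/a\}$ for $0<a\leq\ell+\gamma$. The right side increases strictly from $-\gamma$ to $\ell$ as $R$ goes from $0$ to $\ell+\gamma$, and the claim follows.

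(c) For $\beta\geq2$, use (a). Let $1<\beta<2$ and $\tau=1/(\beta-1)>1$. By homogeneity, we need the limit of $\Phi(\tau,1,c)/c$ as $c\downarrow0$, which exists by convexity.

Let $\varphi=0$ on $(-\infty,1)$, and let $\varphi$ be the right derivative of $F$ on $[1,\infty)$. Differentiating $sF(s)$ in \eqref{eqF} gives
\begin{equation}
\label{eqDelay}
s\varphi(s)+\int_{s-1}^s\varphi(t)\,dt=1\qquad(s\geq1).
\end{equation}
The function $\varphi$ is continuous on $[1,\infty)$, and $\varphi(1)=1$. If it had a first zero $s_0>1$, then \eqref{eqDelay} would give $\varphi(s)\leq1/s$ on $[1,s_0]$, and then $\varphi(s_0)>0$. Hence $0<\varphi(s)\leq1/s$ for $s\geq1$. It follows that $\varphi(s)\geq\frac1s(1-\frac1{s-1})$ for $s\geq2$, so $F(\tau)=\log\tau+O(1)$. This is the last assertion of (c).

For an integrable function $\Omega\geq0$ on $(0,\infty)$ that vanishes beyond $\tau$, define
$$(\mathcal{L}\Omega)(t)=t\,\Omega(t)+\int_t^{t+1}\Omega(s)\,ds.$$
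Fubini's theorem and \eqref{eqDelay} give
\begin{equation}
\label{eqDual}
\int_0^\tau\Omega(s)\,ds=\int_0^1\Omega(s)\,ds+\int_1^\tau\varphi(t)(\mathcal{L}\Omega)(t)\,dt.
\end{equation}
If $\Omega(t)=\Prob[S\geq t]$ with $0\leq S\leq\tau$, then $(\mathcal{L}\Omega)(t)=p_1(S,t+1)$ and $\int_0^1\Omega=p_1(S,1)$. So \eqref{eqDual} gives $\E S\leq F(\tau)\psi_1(S)$, that is, $\Phi(\tau,1,c)\geq c/F(\tau)$.

For the reverse inequality, define $\omega=0$ on $(\tau,\infty)$ and $\omega=1/\tau$ on $[\tau-1,\tau]$. Extend it continuously to $(0,\tau-1)$ by solving $\omega'(t)=-\omega(t+1)/t$ from right to left. Then $\omega$ is nonnegative and nonincreasing. We have $\mathcal{L}\omega=1$ on $[\tau-1,\tau]$, and $(\mathcal{L}\omega)'=0$ on $(0,\tau-1)$, so $\mathcal{L}\omega=1$ on $(0,\tau]$. Letting $t\downarrow0$ shows that $\omega$ is integrable. Since it is monotone, $t\omega(t)\to0$, and therefore $\int_0^1\omega=1$. By \eqref{eqDual}, $\int_0^\tau\omega=F(\tau)$.

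Now let $\Prob[S_R\geq t]=\min\{1,R\omega(t)\}$ for $t>0$. Then $\psi_1(S_R)\leq R$, and $\E S_R/R\to F(\tau)$ as $R\downarrow0$ by monotone convergence. Hence the limit is $1/F(\tau)=f(\beta)$.

\section{Proof of Theorem \ref{theUninformed}}
\label{appUninformed}

The channels used to prove \eqref{eqUpper} have $k$ inputs and mutual information at least $C$ for the uniform distribution. A randomized encoder cannot do better on a channel than the best deterministic one. This proves the upper bound.

For the lower bound, we share the time between several values of $a$. Restricting $a$ to the integers in $[0,\ell]$ lowers $\psi_\gamma$ by at most $1$. The vectors $(p_\gamma(S,a))_a$ with $0\leq S\leq\ell$ and $\E S\geq C-1$ form a bounded convex set. By the minimax theorem, there is a probability vector $(\nu_a)_a$ such that, for all these $S$,
$$\sum_a\nu_ap_\gamma(S,a)\geq\Phi(C-1)-1\geq\Phi(C)-O(1).$$
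Discard every $a$ with $\nu_a<\ell^{-2}$, $a<13\lambda$ or $a>\ell+\gamma$. This lowers the sum by $O(\lambda)$. Give each remaining $a$ its own segment of $N_a=\lfloor\nu_an\rfloor\geq n/(2\ell^2)$ coordinates. For $z\in\mathcal{Y}^n$, let $\Lambda^*(z)$ be the sum of the values of $\Lambda$ on the segments of $z$. Given the set of coordinates that a random permutation sends to each segment, the arrangements inside the segments are independent and uniform. Lemma \ref{lemKraft} therefore gives $\E e^{\Lambda^*(\pi y)}\leq1$ for every $y$.

In the segment of $a$, let $L=\lfloor e^a/\ell^8\rfloor$, so that $\ell^4\leq L\leq\min\{k,n/\ell^8\}$. The encoder draws $x_1,\ldots,x_L$ independently from $P$ and places $x_u$ at the positions with label $u$. It fills all unlabeled positions arbitrarily. This defines a random input word whose distribution does not depend on $W$. Let $Z$ be the output of a channel $W$ with $I(P,W)\geq C$.

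For the analysis of this segment, let $\bar\imath=\min\{\imath^+,\ell\}$. Let $G$ be $\min\{\bar\imath,\log L\}\mathbf{1}\{\bar\imath\geq a-\gamma\}$ rounded down to a multiple of $1/\ell$, and let $g(u,y)=G(x_u,y)$. By Lemma \ref{lemDensity} and $e^G\leq\min\{1+e^{\imath},L\}$,
$$\E G(X,Y)\geq p_\gamma(\bar S,a)-9\lambda,\qquad\E e_g(Z_i)\leq3,\qquad\E\|g\|_0\leq Lke^{\gamma-a}\leq n/\ell^8.$$
Each of the following events fails with probability at most $\ell^{-2}$:
\begin{itemize}
\item The average of $g(u_i,Z_i)$ over the labeled positions is at least $\E G(X,Y)-1$. This follows from Chebyshev's inequality, because it is an average of $L$ independent variables in $[0,\ell]$, one for each label.
\item The average of $e_g(Z_i)$ over these positions is at most $3\ell^2$, by Markov's inequality.
\item $\|g\|_0\leq n/\ell^6$, again by Markov's inequality.
\end{itemize}
On these events, the average of $\log e_g(Z_i)$ is at most $\log(3\ell^2)$ and $\pen(g)=O(N_a)$. Fewer than $L\leq N_a/\ell$ positions are unlabeled. So the value of $\Lambda$ on the segment is at least $N_a(p_\gamma(\bar S,a)-O(\lambda))$.

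There are at most $\ell+1$ segments, and $\E\bar S\geq C-1$. Hence there is a number $\theta=n(\Phi(C)-O(\lambda))$, independent of $P$ and $W$, such that $\Lambda^*(Z)\geq\theta$ with probability at least $1-3(\ell+1)/\ell^2\geq1-\epsilon/2$. If $\theta<n$, then $\Phi(C)=O(\lambda)$ and a decoder with one message is enough. Otherwise, apply Lemma \ref{lemPerm} with $B=\{\Lambda^*\geq\theta\}$, $\xi=\epsilon/2$ and $M=\lfloor\xi e^\theta/2\rfloor$, and average over the input word.

\end{document}
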